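# Relapses of Cumulative Step-size Adaptation on Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear function the step-size of the $(1,\lambda)$-CSA-ES diverges geometrically, and this is usually taken to mean that the algorithm solves the function. This article asks whether the $f$-value of the parent tends to $-\infty$. It does not: almost surely, the parent is worse than the initial point during a positive fraction $\rho$ of the iterations. No other step-size rule avoids such relapses at geometric speed. The fastest descent without them is $\exp((\gamma_\lambda+o(1))\,t/\sqrt{\ln t})$, with an explicit $\gamma_\lambda$. The main result gives the dependence of $\rho$ on the dimension $n$ and the cumulation parameter $c$: we prove that $\ln(1/\rho)$ has order $\min(n,\sqrt{n/c})$, and find the exact constants on both sides of the transition at $c\approx 1/n$.

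**Keywords:** CSA, evolution path, evolution strategies, comma selection, large deviations, perpetuities

## 1 Introduction

The $(1,\lambda)$ evolution strategy (ES) minimizes a function $f:\mathbb R^n\to\mathbb R$ by drawing $\lambda$ Gaussian children around a parent $X_t$, with standard deviation $\sigma_t$. The best child replaces the parent even when it is worse. Cumulative Step-size Adaptation (CSA), the step-size rule of the CMA-ES [10], controls $\sigma_t$ through a path that sums roughly the last $1/c$ steps.

Linear functions are the first test of a step-size rule. Chotard, Auger and Hansen [6] proved that on them the step-size of the CSA-ES diverges geometrically. For $c=1$ they proved the same for the *absolute value* of $f(X_t)$, and they left the parent with cumulation for future work. Their analysis was extended to a linear constraint [7] and, without cumulation, to weighted recombination by Touré, Auger and Hansen [15]. Step-size increase on linear functions is now the key hypothesis of convergence theorems on much larger function classes [15, 9].

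In this paper we study the *sign* of $f(X_t)-f(X_0)$, which to our knowledge has not been considered. We call an iteration with $f(X_t)>f(X_0)$ a *relapse*. That relapses never stop is not hard to prove, since a geometrically growing step-size makes the last steps comparable to all the progress made before. The substantial questions are what it costs to avoid them and how frequent they are. The second one gives a measure of stability that depends on the whole trajectory, whereas [6] measures stability by the variance of one increment of $\ln\sigma_t$.

The normalized progress is a randomly discounted sum, also called a perpetuity [5]. Its law is explicit in the Brownian case [14]. For small discount rates, limit laws are given in [1, 3] and rare event simulation is studied in [2]. Large deviations for sums with deterministic weights are treated in [12], and our constant for $c\ll1/n$ is of that classical type. For $c\gg1/n$ the situation is different. The mean discount rate disappears from the answer, and relapses are driven by fluctuations of the step-size.

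Section 2 defines the algorithm. Section 3 shows that relapses have a positive frequency, and Section 4 finds the best speed without relapses over all step-size rules. Section 5 computes the frequency in large dimension, and Section 6 summarizes.

*Notations.* We write $[x]_1$ for the first coordinate of $x$ and $\Phi$ for the standard normal distribution function. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They do not depend on $n$, $c$ or time indices. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $\kappa\le u/v\le C$. The order on symmetric matrices is denoted $\preceq$, and $0^0=1$.

## 2 The $(1,\lambda)$-CSA-ES

Let $\lambda\ge2$, $0<c\le1$, $a=1-c$, and let $d>0$ be the damping. The children at iteration $t$ are $X_t+\sigma_t\xi_{t,i}$ for $1\le i\le\lambda$. The $\xi_{t,i}$ are independent standard normal vectors, independent of the initial state $(X_0,\sigma_0,p_0)$. If $\xi_t^\star$ is the step of the best child, the update is

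$$X_{t+1}=X_t+\sigma_t\xi_t^\star,\qquad p_{t+1}=ap_t+\sqrt{1-a^2}\,\xi_t^\star,\qquad \ln\frac{\sigma_{t+1}}{\sigma_t}=\frac{c}{2dn}\big(\|p_{t+1}\|^2-n\big).$$

This is the squared-length rule analysed in [6].

**Preliminary results on linear functions.** By the invariances of the algorithm we may take $f(x)=[x]_1$. The steps $\xi_t^\star$ are then i.i.d. with independent coordinates [6, Lemma 1]. The variable $D_t=-[\xi_t^\star]_1$ is the maximum of $\lambda$ standard normal variables, and the other coordinates are standard normal. We put $m=\mathbb ED_0>0$ and define the gain

$$G_t=f(X_0)-f(X_t)=\sum_{k=0}^{t-1}\sigma_kD_k .$$

A relapse is an iteration with $G_t<0$. According to [6, Theorem 3], $\frac1t\ln\sigma_t$ converges almost surely to

$$\Delta=\frac{2(1-c)m^2+c(\mathbb ED_0^2-1)}{2dn}.$$

This rate is positive unless $\lambda=2$ and $c=1$, because $\mathbb ED_0^2=1$ for $\lambda=2$ and $\mathbb ED_0^2>1$ for $\lambda\ge3$.

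We will use a stationary version of the algorithm. Extend $(\xi_t^\star)$ to an i.i.d. sequence indexed by $\mathbb Z$, and set

$$\hat p_t=\sqrt{1-a^2}\sum_{i\ge0}a^i\xi^\star_{t-1-i},\qquad \hat\sigma_0=1,\qquad \ln\frac{\hat\sigma_t}{\hat\sigma_{t-1}}=\frac{c}{2dn}\big(\|\hat p_t\|^2-n\big).$$

As $\mathbb E\|\hat p_t\|^2=n-1+\operatorname{Var}D_0+(2-c)m^2/c$, the ergodic theorem gives $\frac1t\ln\hat\sigma_t\to\Delta$ for $t\to\pm\infty$. By the Borel–Cantelli lemma, $|D_t|+\|\hat p_t\|=O(|t|)$ almost surely. So for $\Delta>0$ the series

$$Z_t=\frac1{\hat\sigma_t}\sum_{k\le t}\hat\sigma_kD_k$$

converges absolutely. It is a fixed function of $(\xi^\star_{t-i})_{i\ge0}$, so $(Z_t)$ is stationary and ergodic. We define

$$\rho=\mathbb P(Z_0<0).$$

## 3 Relapses of the $(1,\lambda)$-CSA-ES

We first show that the gain eventually has the sign of the stationary sequence.

**Lemma 1.** *If $\Delta>0$, then $0<\rho<1$. Almost surely, $|Z_t|\ge t^{-2}$ for large $t$, and $G_{t+1}/(\hat\sigma_tZ_t)$ converges to a limit in $(0,\infty)$.*

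*Proof.* The variable $Z_t-D_t$ depends only on the steps before time $t$, so it is independent of $D_t$. The density of $D_t$ is bounded and everywhere positive, and therefore so is that of $Z_t$. This gives $0<\rho<1$, and the bound on $|Z_t|$ follows from the Borel–Cantelli lemma.

Since $p_t-\hat p_t=a^t(p_0-\hat p_0)$, the increments of $\ln(\sigma_t/\hat\sigma_t)$ are $O(ta^t)$. Hence $\sigma_t/\hat\sigma_t=\zeta+O(e^{-\eta t})$ for a random $\zeta\in(0,\infty)$ and a constant $\eta\in(0,\Delta)$. It follows that

$$G_{t+1}-\zeta\hat\sigma_tZ_t=\sum_{k=0}^t(\sigma_k-\zeta\hat\sigma_k)D_k-\zeta\sum_{k<0}\hat\sigma_kD_k=O\big(e^{(\Delta-\eta/2)t}\big).$$

This is negligible compared with $\hat\sigma_t|Z_t|\ge e^{(\Delta-o(1))t}$. ∎

**Theorem 1.** *Let $\lambda\ge3$, or $\lambda=2$ and $c<1$. On linear functions, from any initial state, $\mathbb P(f(X_t)>f(X_0))\to\rho$, and almost surely*

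$$\frac1t\,\#\{k\le t: f(X_k)>f(X_0)\}\to\rho\in(0,1),$$

$$\frac1t\ln|f(X_t)-f(X_0)|\to\Delta,\qquad \frac1t\ln\max_{k\le t}\big(f(X_k)-f(X_0)\big)\to\Delta .$$

*In particular $\limsup f(X_t)=+\infty$ and $\liminf f(X_t)=-\infty$.*

*Proof.* By Lemma 1, $G_{t+1}$ and $Z_t$ have the same sign for large $t$. Stationarity and the ergodic theorem give the two statements on $\rho$. Lemma 1 also gives $|G_t|\ge e^{(\Delta-o(1))t}$, while $|G_t|\le\sum_{k<t}\sigma_k|D_k|\le e^{(\Delta+o(1))t}$. Finally, relapses have a positive limiting frequency, so the last one before time $t$ occurs at time $t-o(t)$. ∎

The best point found so far does improve geometrically. The worst parent so far deteriorates at the same rate.

## 4 Divergence rate without relapses

We now replace CSA by an arbitrary rule. Let $(\mathcal F_t)$ be a filtration such that the $\xi_{t,i}$ are $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. A *step-size rule* is any sequence of $\mathcal F_t$-measurable variables $\sigma_t>0$. It may use $f$-values, and it may know that $f$ is linear.

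Choosing $\sigma_t$ amounts to choosing a stake in a favourable game with unbounded losses. In such a game the Kelly criterion allows no positive constant betting fraction [11]. The next theorem finds the growth that remains possible.

**Theorem 2.** *Let $\gamma_\lambda=m\sqrt{\lambda/2}$.*

*(i) For every step-size rule, almost surely on the event $\{\sup_tf(X_t)<\infty\}$,*

$$\limsup_{t\to\infty}\frac{\sqrt{\ln t}}{t}\,\ln\big(1+|f(X_t)|\big)\le\gamma_\lambda .$$

*(ii) There is a step-size rule for which, almost surely, $f(X_t)\to-\infty$ and $\ln|f(X_t)|\sim\gamma_\lambda\,t/\sqrt{\ln t}$.*

*Proof.* We use twice that a martingale whose increments have bounded variances is almost surely $o(t^{2/3})$.

(i) For an integer $N\ge1$ let $W_t=N+G_t$. It is enough to work on the event $E_N$ that $W_t>0$ for all $t$. Put $x_t=\sigma_t/W_t$ if $W_t>0$, and $x_t=1$ otherwise.

On $E_N$ none of the events $\{D_t\le-1/x_t\}$ occurs. Lévy's extension of the Borel–Cantelli lemma says that, almost surely, adapted events occur finitely often if and only if their conditional probabilities are summable. Hence, almost surely on $E_N$,

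$$\Sigma:=\sum_t\Phi(-1/x_t)^\lambda<\infty ,$$

and in particular $x_t\to0$. Applying the martingale bound to $\sum_k\min(x_k,1)(D_k-m)$, we get

$$\ln\frac{W_t}{N}=\sum_{k<t}\ln(1+x_kD_k)\le\sum_{k<t}x_kD_k=m\sum_{k<t}x_k+o(t^{2/3}).$$

Fix $0<r<1$ and let $b=r\sqrt{2\ln t/\lambda}$. At most $\Sigma/\Phi(-b)^\lambda=t^{r^2+o(1)}$ indices $k$ satisfy $x_k>1/b$. So $\sum_{k<t}x_k\le t/b+t^{r^2+o(1)}$, and $r\to1$ gives (i).

(ii) Take

$$\sigma_t=\frac{\max(G_t,1)}{b_t},\qquad b_t=1+\sqrt{\tfrac2\lambda\ln\big((t+3)\ln^2(t+3)\big)} .$$

The probabilities $\mathbb P(D_t\le1-b_t)\le e^{-\lambda(b_t-1)^2/2}$ are summable, so $1+D_t/b_t>1/b_t$ for large $t$.

Let $\chi(g)=\ln g$ for $g\ge1$ and $\chi(g)=g-1$ for $g\le1$. For $x>-1$ we have

$$\chi\big(g+x\max(g,1)\big)-\chi(g)\ge\ln(1+x).$$

For $g\ge1$ this holds because $\chi\ge\ln$. For $g\le1$ the left side equals $x$ if $x\le0$, and is at least $\chi(1+x)-\chi(1)$ by concavity if $x>0$.

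Using $\ln(1+x)\ge x-x^2/(1+x)$, we obtain for large $t$

$$\chi(G_{t+1})-\chi(G_t)\ge\frac{U_t}{b_t},\qquad U_t=D_t-\frac{2D_t^2}{b_t}-D_t^2\,\mathbf 1_{\{D_t<-b_t/2\}} .$$

The $U_t$ are independent with bounded variances, and $\mathbb EU_t\to m$. Therefore $\sum_{k<t}U_k/b_k\sim\gamma_\lambda t/\sqrt{\ln t}$. So $G_t\to\infty$ at least at the stated speed, and (i) gives the matching bound. ∎

Part (i) also holds with an adapted covariance matrix $\mathbf C_t$, which only replaces $\sigma_t$ by $\sigma_t\sqrt{[\mathbf C_t]_{11}}$ in the gain. Every $(1,\lambda)$-ES whose gain grows geometrically must thus relapse, and what distinguishes algorithms is how often they do.

## 5 Study of the relapse frequency in large dimension

In this section $\lambda$ and $d$ are fixed, $n$ is large, and $c=c_n$. If $\lambda=2$ we assume $\sup_nc_n<1$. Then $\Delta\asymp1/n$.

The function

$$h(\theta)=-\ln\mathbb Ee^{-\theta D_0}$$

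is smooth and strictly concave, with $h(0)=0$, $h'(0)=m$ and $h(\theta)\to-\infty$ for $\theta\to\infty$. It has a unique positive zero $\theta_*$, and $h'(\theta_*)<0$. Our results are expressed with

$$K_\lambda=\int_0^{\theta_*}\frac{\sqrt{2h(\theta)}}{\theta}\,\mathrm d\theta,\qquad H_\lambda=\int_0^{\theta_*}\frac{h(\theta)}{\theta}\,\mathrm d\theta,\qquad \varepsilon^2=\frac{c\,(1+a^2)}{2d^2n\,(1+a)}\asymp\frac cn .$$

### 5.1 Variations of the step-size

We read time backwards. Let $M_k=D_{-k}$ and $S_k=-\ln\hat\sigma_{-k}$. For every $\ell\ge1$,

$$Z_0=\sum_{k\ge0}e^{-S_k}M_k=Z^{(\ell)}+e^{-S_\ell}Z_{-\ell},\qquad\text{where } Z^{(\ell)}=\sum_{k<\ell}e^{-S_k}M_k. \tag{1}$$

Let $\bar M_j=c\sum_{i\ge0}a^iM_{j+i}$, and let $q_j$ consist of the last $n-1$ coordinates of $\hat p_{1-j}$. Then $S_k=A_k+B_k$, with

$$A_k=\frac1{2dn}\sum_{j=1}^k\big((2-c)\bar M_j^2-c\big),\qquad B_k=\frac c{2dn}\sum_{j=1}^k\big(\|q_j\|^2-(n-1)\big).$$

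The coordinates of $(q_j)$ are independent centred Gaussian sequences with covariance $\Gamma_{ij}=a^{|i-j|}$, and they are independent of $(M_k)$. We have $\mathbb EA_k=k\Delta$. The variable $Z_{-\ell}$ depends only on $(M_k)_{k\ge\ell}$ and $(q_j)_{j>\ell}$.

The weights $w(j)=a^{2|j|}(1-a^2)/(1+a^2)$ form a probability distribution on $\mathbb Z$. They satisfy

$$\varepsilon^2w(j)=\frac{c^2}{2d^2n}\,a^{2|j|},\qquad \sum_j|j|\,w(j)\le\frac1c. \tag{2}$$

**Lemma 2.** *Let $z,s_1,\dots,s_k$ be real numbers of absolute value at most $dn/4$. Then*

$$\ln\mathbb Ee^{z(A_k-k\Delta)}\le Cz^2k/n^2,\qquad \ln\mathbb Ee^{zB_k}\le z^2\varepsilon^2k, \tag{3}$$

$$\ln\mathbb E\exp\Big(\sum_js_j(B_j-B_{j-1})\Big)=\Big(1+O\Big(\frac{1+\|s\|_\infty}{n}\Big)\Big)\frac{\varepsilon^2}2\sum_{i,j}s_is_jw(i-j). \tag{4}$$

*Proof.* For $A_k$ we use Herbst's argument. Let $F=\sum_{j=1}^k\bar M_j^2$, with the series $\bar M_j$ truncated at first. The map $(M_i)\mapsto(\bar M_j)$ is a contraction for the Euclidean norm, and a maximum is 1-Lipschitz. So $\sqrt F$ is a 1-Lipschitz function of a standard Gaussian vector. Hence $\|\nabla F\|^2\le4F$, and $\Lambda(y)=\ln\mathbb Ee^{yF}$ is finite for $y<1/2$.

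Apply the Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(g^2)\le2\mathbb E\|\nabla g\|^2$ [4, Chapter 5] to $g=e^{yF/2}$. It gives $y\Lambda'-\Lambda\le2y^2\Lambda'$, which means that $(1-2y)\Lambda(y)/y$ is nonincreasing. Its value at $0$ is $\mathbb EF$, so $\Lambda(y)\le y\,\mathbb EF/(1-2y)$. Fatou's lemma removes the truncation. Thus for $|y|\le1/4$,

$$\Lambda(y)-y\,\mathbb EF\le4y^2\,\mathbb EF\le4y^2k\,\mathbb ED_0^2.$$

Taking $y=z(2-c)/(2dn)$ gives the first bound of (3).

For $B_k$, let

$$T=\frac c{dn}\,\Gamma^{1/2}\operatorname{diag}(s)\,\Gamma^{1/2},$$

with eigenvalues $\tau_i$. From $\|\Gamma\|\le2/c$ and (2) we get

$$\|T\|\le\frac{2\|s\|_\infty}{dn}\le\frac12,\qquad \operatorname{tr}T^2=\frac{2\varepsilon^2}n\sum_{i,j}s_is_jw(i-j)\le\frac{2\varepsilon^2}n\sum_js_j^2. \tag{5}$$

The left side of (4) equals $\frac{n-1}2\sum_i\big(-\ln(1-\tau_i)-\tau_i\big)$. Each summand is $\frac12\tau_i^2(1+O(|\tau_i|))$ and is at most $\tau_i^2$. This proves (4) and the second bound of (3). ∎

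Markov's inequality with $z=\pm dn/4$ and a union bound give, for $\delta>0$,

$$\mathbb P\big(\max_{k\le\ell}|A_k|>\delta\big)\le2\ell e^{-dn\delta/4+C\ell},\qquad \mathbb P\big(\max_{k\le\ell}|B_k|>\delta\big)\le2\ell e^{-dn\delta/4+Cnc\ell}. \tag{6}$$

The next lemma controls the remote past. We will also need it after a change of measure.

**Lemma 3.** *Let $\ell\ge0$. Let $\mathbb Q$ be a probability such that, for all $j\ge\ell$, $k\ge0$ and $0\le z\le2$,*

$$\mathbb E_{\mathbb Q}M_j^2\le C,\qquad \mathbb E_{\mathbb Q}\,e^{-z(S_{j+k}-S_j)}\le e^{k(Cz^2-\kappa z)/n}. \tag{7}$$

*Then there is a constant $\alpha>0$ such that the variables $R_i=\frac1n\sum_{k\ge in}e^{-(S_{\ell+k}-S_\ell)}|M_{\ell+k}|$ satisfy $\mathbb E_{\mathbb Q}R_i^\alpha\le Ce^{-\kappa i}$ for all integers $i\ge0$. In particular $Z_{-\ell}/n$ is bounded in $\mathbb Q$-probability, uniformly in $n$ and $\ell$. Condition (7) holds for $\mathbb Q=\mathbb P$.*

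*Proof.* Shifting indices, we may take $\ell=0$. Write $R_i=\sum_{j\ge i}e^{-S_{jn}}V_j$, where

$$V_j=\frac1n\sum_{k<n}e^{-(S_{jn+k}-S_{jn})}|M_{jn+k}| .$$

By (7) and the Cauchy–Schwarz inequality, $\mathbb E_{\mathbb Q}V_j\le C$. Choose $\alpha\le1/2$ so small that the exponent in (7) is negative at $z=2\alpha$. Then

$$\mathbb E_{\mathbb Q}R_i^\alpha\le\sum_{j\ge i}\big(\mathbb E_{\mathbb Q}e^{-2\alpha S_{jn}}\big)^{1/2}\big(\mathbb E_{\mathbb Q}V_j^{2\alpha}\big)^{1/2}\le Ce^{-\kappa i}.$$

Under $\mathbb P$, (7) follows from (3), stationarity, the independence of $A$ and $B$, and the bounds $\Delta\ge\kappa/n$ and $\varepsilon^2\le C/n$. ∎

All our upper bounds on $\rho$ come from the following lemma.

**Lemma 4.** *Let $\ell\ge1$, $0<\delta\le1$ and $0<\theta\le\theta_*$. Let $\psi_0=0,\psi_1,\dots,\psi_\ell$ be a random sequence independent of $(M_k)$. Then*

$$\rho\le n^3\,\mathbb P\big(\max_{k\le\ell}|S_k-\psi_k|>\delta\big)+Cn^3e^{C\delta\ell}\,\mathbb E\exp\Big(-\sum_{k<\ell}h\big(\theta e^{\min\psi-\psi_k}\big)\Big)+Ce^{-\kappa n^2},$$

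*with constants that do not depend on $\ell$, $\delta$, $\theta$ or $\psi$.*

*Proof.* Cut the first $n^3\ell$ terms of (1) into $n^3$ blocks of length $\ell$. Block number $i\ge0$ is $e^{-S_{i\ell}}$ times a variable distributed as $Z^{(\ell)}$. If all these variables are at least $1$, the blocks sum to at least $1$. Then $Z_0<0$ forces $\sum_{k\ge n^3}e^{-S_k}|M_k|>1$. Lemma 3 with $i=n^2$ therefore gives

$$\rho\le n^3\,\mathbb P(Z^{(\ell)}<1)+Ce^{-\kappa n^2}.$$

If $|S_k-\psi_k|\le\delta$ for all $k\le\ell$, then

$$Z^{(\ell)}\ge Y:=\sum_{k<\ell}e^{-\psi_k}\big(M_k-2\delta|M_k|\big).$$

For $0\le u\le\theta_*$ we have $\ln\mathbb Ee^{-u(M_0-2\delta|M_0|)}\le-h(u)+C\delta$, because the left side is smooth in $(u,\delta)$. Let $v=\theta e^{\min\psi}$. Both $v$ and all the $ve^{-\psi_k}$ lie in $(0,\theta_*]$. The bound $\mathbb P(Y<1\mid\psi)\le e^{v}\,\mathbb E(e^{-vY}\mid\psi)$ concludes the proof. ∎

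For the lower bounds we change the measure. Let $\mathrm{KL}(\mathbb Q)$ be the relative entropy of $\mathbb Q$ with respect to $\mathbb P$. Relative entropy decreases when we only observe whether an event $E$ occurs, which gives

$$\mathbb Q(E)\,\ln\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q)+\ln2. \tag{8}$$

To *tilt $M_k$ by $u$* means to multiply the measure by $e^{-uM_k+h(u)}$. The tilted variable has mean $h'(u)$ and variance $-h''(u)$. The entropy of the tilt is $\iota(u)=h(u)-uh'(u)\ge0$.

### 5.2 Short memory: $nc\to\infty$

Let $\omega=n\varepsilon\asymp\sqrt{nc}$. In this regime $\omega\to\infty$, $\varepsilon/c\asymp1/\omega$ and $\varepsilon\ln n\to0$. The relevant time scale will be $1/\varepsilon$. It is much longer than the memory $1/c$ and much shorter than $1/\Delta$.

**Proposition 1.** *If $nc\to\infty$, then $\limsup\varepsilon\ln\rho\le-K_\lambda$.*

*Proof.* Fix $L>0$ and let $\ell=\lfloor L/\varepsilon\rfloor$. Let $\mathbf B\in C[0,L]$ interpolate linearly the values $\mathbf B(\varepsilon k)=B_k$.

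*Step 1: large deviations of $\mathbf B$.* Let $u$ be a step function supported on $[0,L]$, and apply (4) with $s_j=\varepsilon^{-2}\int_{\varepsilon(j-1)}^{\varepsilon j}u$. We have $\|s\|_\infty/n=O(1/\omega)$, and $\varepsilon\sum_j|j|w(j)\to0$ by (2). Hence

$$\varepsilon\ln\mathbb E\exp\Big(\frac1\varepsilon\int u\,\mathrm d\mathbf B\Big)\to\frac12\int_0^Lu^2 .$$

The limit is finite and differentiable. By the Gärtner–Ellis theorem [8, Theorem 2.3.6], the finite-dimensional marginals of $\mathbf B$ satisfy the same large deviation principle as those of $\sqrt\varepsilon$ times a Brownian motion.

For fixed $\delta,\eta>0$ and large $n$, the bound (3) with $z=\pm\delta/(2\eta\varepsilon)$ gives

$$\mathbb P(|B_{j+k}-B_j|>\delta)\le2e^{-\delta^2/(4\eta\varepsilon)}\qquad\text{for }k\le\eta/\varepsilon. \tag{9}$$

A union bound over the $O(\varepsilon^{-2})$ pairs $(j,k)$ controls the modulus of continuity, so $\mathbf B$ is exponentially tight in $C[0,L]$. Exponential tightness lifts the principle from the marginals to the paths [8, Theorem 4.6.1 and Corollary 4.2.6]. The rate function is $\frac12\int_0^L\dot\phi^2$, on absolutely continuous $\phi$ with $\phi(0)=0$. Varadhan's lemma [8, Theorem 4.3.1] then states that, for bounded continuous $\Psi$,

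$$\varepsilon\ln\mathbb Ee^{-\Psi(\mathbf B)/\varepsilon}\to-\inf_\phi\Big(\Psi(\phi)+\frac12\int_0^L\dot\phi^2\Big). \tag{10}$$

*Step 2: reduction to a variational problem.* Fix $0<\theta_0<\theta_1<\theta_*$ and take

$$\Psi(\phi)=\int_0^Lh\big(\theta_1e^{\min\phi-\phi(x)}\big)\,\mathrm dx .$$

Apply Lemma 4 with $\psi=B$ and $\theta=\theta_1$. Since $\ell=o(n)$ and $1/\varepsilon=o(n)$, (6) shows that its first term is negligible at speed $1/\varepsilon$. So is the third.

The sum $\varepsilon\sum_{k<\ell}h(\theta_1e^{\min B-B_k})$ differs from $\Psi(\mathbf B)$ by $O(\varepsilon+\max_{k\le\ell}|B_{k+1}-B_k|)$. By (9) with $\eta$ arbitrarily small, this difference does not affect the limit (10). Letting $\delta\to0$ in Lemma 4, we find that $\limsup\varepsilon\ln\rho$ is at most the right side of (10).

*Step 3: the variational problem.* For any $\phi$, the function $v=\theta_1e^{\min\phi-\phi}$ takes values in $(0,\theta_1]$, where $h>0$, and it attains $\theta_1$.

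If $v$ stays above $\theta_0$, then $\Psi(\phi)\ge L\min_{[\theta_0,\theta_1]}h$, which exceeds $K_\lambda$ for large $L$. Otherwise $v$ crosses $[\theta_0,\theta_1]$. We then use the inequality of arithmetic and geometric means, as Modica and Mortola [13] do:

$$\int_0^L\Big(h(v)+\frac{\dot\phi^2}2\Big)\ge\int_0^L\sqrt{2h(v)}\,\frac{|\dot v|}{v}\ge\int_{\theta_0}^{\theta_1}\frac{\sqrt{2h(\theta)}}\theta\,\mathrm d\theta .$$

We let $L\to\infty$, and then $\theta_0\to0$ and $\theta_1\to\theta_*$. ∎

For the lower bound we follow the path that gives equality in Step 3. A window of length $L/\varepsilon$ is now too short, because the gain $Z_{-\ell}$ inherited from the past is of order $n$, far more than $1/\varepsilon$. We use a window between these two scales.

**Proposition 2.** *If $nc\to\infty$, then $\liminf\varepsilon\ln\rho\ge-K_\lambda$.*

*Proof.* *Step 1: the path.* Define $\vartheta:[0,\infty)\to(0,\theta_*]$ and $\phi$ by

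$$x=\int_{\vartheta(x)}^{\theta_*}\frac{\mathrm du}{u\sqrt{2h(u)}},\qquad \phi=\ln\frac{\theta_*}{\vartheta}.$$

The integral converges at $\theta_*$ because $h'(\theta_*)<0$. As $h(u)\sim mu$ at $0$, we have $\vartheta(x)\asymp(1+x)^{-2}$. The derivative $\dot\phi=\sqrt{2h(\vartheta)}$ is nonnegative and bounded. The substitution $u=\vartheta(x)$ gives

$$\int_0^\infty\dot\phi^2=2\int_0^\infty h(\vartheta)=K_\lambda,\qquad \int_0^\infty\vartheta\,h'(\vartheta)=\Big[\sqrt{2h}\Big]_0^{\theta_*}=0. \tag{11}$$

Fix $r>1$. Since $h'$ is strictly decreasing, the second identity implies

$$J_r:=\int_0^\infty e^{-\phi}h'(r\vartheta)<0.$$

*Step 2: the change of measure.* Let $\ell=\lfloor n\omega^{-1/4}\rfloor$. Then $\ell=o(n)$, $\varepsilon^2\ell\to0$ and $\varepsilon\ell\sim\omega^{3/4}$. Put

$$s_j=\varepsilon^{-2}\big(\phi(\varepsilon j)-\phi(\varepsilon j-\varepsilon)\big)\quad\text{for }1\le j\le\ell,\qquad s_j=0\quad\text{for }j>\ell.$$

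Let $\mathbb Q$ have density proportional to

$$\exp\Big(\sum_{j}s_j(B_j-B_{j-1})-\sum_{k<\ell}r\vartheta(\varepsilon k)M_k\Big).$$

Under $\mathbb Q$ the $M_k$ are independent of each other and of $(q_j)$. The coordinates of $(q_j)$ remain independent centred Gaussian sequences. On any index set $\{1,\dots,N\}$ with $N\ge\ell$ their covariance is

$$\tilde\Gamma=\Gamma^{1/2}(I-T)^{-1}\Gamma^{1/2},$$

with $T$ as in Lemma 2. Here $T\succeq0$ and $\|T\|=O(1/\omega)$.

By (5), the Cauchy–Schwarz inequality and (11), the Gaussian part of the entropy is

$$\frac{n-1}2\sum_i\Big(\frac{\tau_i}{1-\tau_i}+\ln(1-\tau_i)\Big)\le(1+o(1))\frac{\varepsilon^2}2\sum_js_j^2\le(1+o(1))\frac{K_\lambda}{2\varepsilon}.$$

Adding the entropies of the tilts of the $M_k$, we get

$$\limsup\varepsilon\,\mathrm{KL}(\mathbb Q)\le\frac{K_\lambda}2+\int_0^\infty\iota(r\vartheta). \tag{12}$$

By (11) and dominated convergence, the right side tends to $K_\lambda$ as $r\to1$. In view of (8), it remains to prove that $\mathbb Q(Z_0<0)\to1$ for each $r>1$.

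*Step 3: the step-size under $\mathbb Q$.* From $T\preceq(I-T)^{-1}-I\preceq T/(1-\|T\|)$ and (2), we get uniformly in $j$

$$\mathbb E_{\mathbb Q}(B_j-B_{j-1})=\frac{c(n-1)}{2dn}(\tilde\Gamma_{jj}-1)=\big(1+O(1/\omega)\big)\,\varepsilon^2\sum_is_i\,w(i-j).$$

We sum this over $1\le j\le k$, for $k\le\ell$. We have $\varepsilon^2s_i=O(\varepsilon)$, and (2) gives

$$\sum_{i\in\mathbb Z}\Big|\sum_{j=1}^kw(i-j)-\mathbf 1_{\{1\le i\le k\}}\Big|\le\frac2c .$$

So $\mathbb E_{\mathbb Q}B_k=(1+O(1/\omega))(\phi(\varepsilon k)+O(\varepsilon/c))$. Since $\phi(\varepsilon\ell)=O(\ln\omega)$,

$$\max_{k\le\ell}\big|\mathbb E_{\mathbb Q}B_k-\phi(\varepsilon k)\big|\to0. \tag{13}$$

For large $n$ we have $\Gamma\preceq\tilde\Gamma\preceq2\Gamma$. Every increment $U=B_{j+k}-B_j$ thus has $\mathbb E_{\mathbb Q}U\ge0$. Moreover, the ordered eigenvalues of each principal submatrix of $\tilde\Gamma$ are at most twice those for $\Gamma$. The computation of Lemma 2 therefore gives

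$$\ln\mathbb E_{\mathbb Q}\,e^{z(U-\mathbb E_{\mathbb Q}U)}\le4z^2\varepsilon^2k\qquad\text{for }|z|\le2. \tag{14}$$

We draw three conclusions.

(a) By (13), (14), Jensen's inequality and $\varepsilon^2\ell\to0$, we have $\max_{k\le\ell}\mathbb E_{\mathbb Q}\big(e^{\phi(\varepsilon k)-B_k}-1\big)^2\to0$.

(b) By (6), the event $\{\max_{k\le\ell}|A_k|>\delta\}$ has $\mathbb P$-probability at most $e^{-dn\delta/8}$ for large $n$. As $\mathrm{KL}(\mathbb Q)=o(n)$ by (12), inequality (8) shows that $\max_{k\le\ell}|A_k|\to0$ in $\mathbb Q$-probability.

(c) The $M_k$ with $k\ge\ell$ are not tilted. So (3), (14) and $\mathbb E_{\mathbb Q}U\ge0$ give (7), and $Z_{-\ell}/n$ is bounded in $\mathbb Q$-probability.

*Step 4: the sign of $Z_0$.* The quantity $\varepsilon\sum_{k<\ell}e^{-\phi(\varepsilon k)}\mathbb E_{\mathbb Q}|M_k|$ is bounded. By (a) and (b),

$$\varepsilon Z^{(\ell)}-\varepsilon\sum_{k<\ell}e^{-\phi(\varepsilon k)}M_k\to0\quad\text{in }\mathbb Q\text{-probability.}$$

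The subtracted term has variance $O(\varepsilon)$, and its mean is a Riemann sum converging to $J_r$.

By (a), (b) and (c), the term $\varepsilon e^{-S_\ell}Z_{-\ell}$ is in $\mathbb Q$-probability of order at most $\varepsilon(\varepsilon\ell)^{-2}n\sim\omega^{-1/2}$. With (1) we conclude that $\varepsilon Z_0\to J_r<0$ in $\mathbb Q$-probability. ∎

### 5.3 Long memory: $nc=O(1)$

When $nc\to0$, the step-size is deterministic on the scale that matters.

**Proposition 3.** *If $nc\to0$, then $\frac1n\ln\rho\to-dH_\lambda/m^2$.*

*Proof.* Let $\beta=m^2/d$, fix $L>0$ and put $\ell=\lceil Ln\rceil$. We have

$$n(S_j-S_{j-1})=\frac{(2-c)\bar M_j^2+c\|q_j\|^2-nc}{2d}.$$

The variable $\bar M_j$ is a $\sqrt c$-Lipschitz function of independent standard normal variables. Gaussian concentration [4, Chapter 5] gives $\mathbb P(|\bar M_j-m|>\eta)\le2e^{-\eta^2/(2c)}$. Markov's inequality gives $\mathbb P(c\|q_j\|^2>\eta)\le2^{n/2}e^{-\eta/(4c)}$. By a union bound, for every $\delta>0$,

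$$\frac1n\ln\mathbb P\big(\max_{k\le\ell}|S_k-\beta k/n|>\delta\big)\to-\infty. \tag{15}$$

Lemma 4 with $\psi_k=\beta k/n$ and $\theta=\theta_*$ now gives

$$\limsup\frac1n\ln\rho\le C\delta L-\int_0^Lh(\theta_*e^{-\beta x})\,\mathrm dx .$$

The right side tends to $-H_\lambda/\beta$ when $\delta\to0$ and then $L\to\infty$.

For the lower bound fix $\theta>\theta_*$, and let $\mathbb Q$ tilt $M_k$ by $\theta e^{-\beta k/n}$ for each $k<\ell$. Then

$$\lim\frac{\mathrm{KL}(\mathbb Q)}n=\int_0^L\iota(\theta e^{-\beta x})\,\mathrm dx\le\frac1\beta\Big(\int_0^\theta\frac{h(u)}u\,\mathrm du-h(\theta)\Big). \tag{16}$$

By (8) and (15), $\max_{k\le\ell}|S_k-\beta k/n|\to0$ in $\mathbb Q$-probability. Chebyshev's inequality then gives, in $\mathbb Q$-probability,

$$\frac{Z^{(\ell)}}n\to\int_0^Le^{-\beta x}h'(\theta e^{-\beta x})\,\mathrm dx=\frac{h(\theta)-h(\theta e^{-\beta L})}{\beta\theta}.$$

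For large $L$ this limit is at most $h(\theta)/(\beta\theta)<0$. Moreover $e^{-S_\ell}\to e^{-\beta L}$, and $Z_{-\ell}$ has the same law under $\mathbb Q$ as $Z_0$ under $\mathbb P$. By (1) and Lemma 3, $\liminf_n\mathbb Q(Z_0<0)$ tends to $1$ as $L\to\infty$.

Inequality (8) therefore bounds $\limsup\frac1n\ln(1/\rho)$ by the right side of (16), which tends to $H_\lambda/\beta$ as $\theta\to\theta_*$. ∎

**Proposition 4.** *If $nc=O(1)$, then $\ln(1/\rho)\asymp n$, with constants depending on the bound on $nc$.*

*Proof.* Apply Lemma 4 with $\psi=0$, $\theta=\theta_*/2$ and $\ell=\lceil\eta n\rceil$. For a small constant $\delta$, its second term is at most $Cn^3e^{-\ell h(\theta)/2}$. For a constant $\eta$ small enough with respect to $\delta$, (6) makes the first term exponentially small in $n$. So $\rho\le e^{-\kappa n}$ for large $n$.

Conversely, let $x>0$ and let $E$ be the event that $M_k\le-x$ for all $k<n$. It is independent of $(Z_{-n},B)$. For $k<n$ we always have $A_n-A_k\ge-1/(2d)$. Put $V=\frac1n\sum_{k<n}e^{-(B_n-B_k)}$. On $E$, equation (1) and the inequality of arithmetic and harmonic means give

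$$\frac{e^{S_n}Z_0}n\le-\frac{x\,e^{-1/(2d)}}{V}+\frac{Z_{-n}}n .$$

By (3), $\mathbb EV\le e^{\varepsilon^2n}\le C$. By Lemma 3, $Z_{-n}/n$ is bounded in probability. So for a large constant $x$ the right side is negative with probability at least $1/2$, and $\rho\ge\frac12\Phi(-x)^{\lambda n}$. ∎

### 5.4 Influence of the cumulation parameter

We gather the four propositions into the main theorem.

**Theorem 3.** *Fix $\lambda\ge2$ and $d>0$, and let $c=c_n\in(0,1]$, with $\sup_nc_n<1$ if $\lambda=2$. As $n\to\infty$, the relapse frequency of the $(1,\lambda)$-CSA-ES on linear functions satisfies*

$$\ln\frac1\rho\asymp\min\Big(n,\sqrt{\frac nc}\Big).$$

*More precisely,*

$$\ln\frac1\rho\sim\begin{cases}d\,K_\lambda\sqrt{\dfrac{2n\,(2-c)}{c\,\big(1+(1-c)^2\big)}}&\text{if }nc\to\infty,\\[3ex] \dfrac{d\,H_\lambda}{m^2}\,n&\text{if }nc\to0.\end{cases}$$

*Proof.* The two equivalents are Propositions 1–3. Every subsequence of dimensions has a further subsequence along which $nc$ either tends to infinity or is bounded. The proofs of Propositions 1, 2 and 4 apply along such subsequences, which gives the first statement. ∎

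Without cumulation the exponent is $dK_\lambda\sqrt{2n}$. For $c=1/\sqrt n$ it is $\sqrt2\,dK_\lambda n^{3/4}$, and for $c=1/n$ it has order $n$. The divergence rate does not separate the last two choices, since $\Delta\sim m^2/(dn)$ whenever $c\to0$.

The deterministic schedule $\sigma_t=e^{\Delta t}$ provides a reference. The proof of Proposition 3, with $S_k=k\Delta$, gives it the exponent $H_\lambda/\Delta$, of order $n$. CSA reaches this order if and only if $c=O(1/n)$.

For larger $c$, the measure in Proposition 2 exhibits a cheaper way to relapse. The $n-1$ coordinates that selection ignores lengthen the path by chance, the step-size bursts, and earlier progress becomes small relative to it. A period of poor generations on the time scale $\sqrt{n/c}$ then undoes that progress.

## 6 Summary

We studied the sign of the progress of the $(1,\lambda)$-CSA-ES on linear functions. Whenever the step-size diverges geometrically, with or without cumulation, the parent is worse than the initial point during a positive fraction $\rho$ of the iterations (Theorem 1). This is a property of Gaussian comma selection rather than of CSA. A rule that keeps $f(X_t)$ bounded above achieves at best $\ln|f(X_t)|\sim m\sqrt{\lambda/2}\;t/\sqrt{\ln t}$, and this speed is attained (Theorem 2).

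Cumulation makes relapses rare. For $c=n^{-\alpha}$ with $0\le\alpha<1$, the exponent $\ln(1/\rho)$ has order $n^{(1+\alpha)/2}$, and it saturates at order $n$ for $\alpha\ge1$ (Theorem 3). Within the usual range $1/n\le c\le1/\sqrt n$, only the lower end gives a frequency that is exponentially small in the dimension.

When $nc$ tends to a positive finite limit, we determined the order of the exponent but not its constant. Theorems 1 and 3 concern the squared-length rule, and they leave out the case $\lambda=2$, $c=1$, in which the step-size has no drift.
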